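\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\noindent{\bf Proof}\quad}{\leavevmode\hfill$\square$\par\medskip}
\def\Pr{\mathop{\rm Pr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\E{\mathop{\rm E}\nolimits}
\def\pro{{\cal P}({\cal H})}
\def\ep{\epsilon}
\begin{document}
\begin{center}
{\LARGE\bf Quantum correlations needed for the optimal \par
error exponent in a pure state model \par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{abstract}
A pure state on ${\bf C}^k$ is estimated from $n$ samples by adaptive
measurements on blocks of at most $m$ samples. We determine how large $m$ must
be for the error probability to have the same exponent as under the optimal
measurement on all samples. If the admissible infidelity is below $1/2$, a block
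size of order $k$, independent of $n$, is necessary and sufficient. If it equals
$1/2$, the block size must diverge, but may do so arbitrarily slowly. If it is
above $1/2$, the block size must be proportional to $n$.
\end{abstract}

\section{Introduction}
An unknown pure state is one of the few objects in quantum statistics for which
the best measurement is known for every number $n$ of samples. Massar and
Popescu \cite{MP} found the optimal mean fidelity in the spin 1/2 system.
Hayashi \cite{H98}, building on Holevo's theory of covariant measurements
\cite{Hol}, proved that in each dimension $k$ one measurement $\Pi_n$ is optimal
for all losses which increase with the Fubini-Study distance. This measurement
acts coherently on all the samples, so it is important to know how much of that
quantum correlation is needed.

For the mean square error, none is needed in the first order \cite{H98,GM,BMM}.
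Large deviations behave differently. Under $\Pi_n$, an error of size at least
$\ep$ has probability $\cos^{2n}\ep$, up to a polynomial factor. Hayashi
\cite{H98} compared this with the $m$-semiclassical measurements, which apply
$\Pi_m$ to blocks of $m$ samples and combine the data classically. He bounded
their exponent by
\begin{equation}
\sum_{i=1}^m\frac{\sin^{2i}\ep}{i}<-\log\cos^2\ep , \label{old}
\end{equation}
and the two sides agree in the limit $m\to\infty$. This suggests that a finite
block is never enough, and that a large block is always nearly enough. We shall
see that, when the block measurements are arbitrary and adaptively chosen, the
first statement is false for $\ep<\pi/4$ and the second is false for
$\ep>\pi/4$.

Large deviations in quantum estimation have since been studied for
one-parameter families at infinitesimal radius, including adaptive block
measurements \cite{H02}, and for collective measurements on mixed states
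\cite{Keyl,GMPW}. The role of the block size has been studied mainly through the
sample complexity of mixed state tomography \cite{CLL,KLMR,NZ}. Those results
hold up to constant factors, and at that precision the block size plays no role
for pure states. An exponent, however, is exactly such a constant factor: it
gives the number of samples needed at high confidence.

How many samples must be measured together in order to lose nothing in the
exponent? In this paper we answer this question for every admissible radius
$\ep$. In \S\ref{model} we describe adaptive semiclassical measurements in terms
of polynomials. In \S\ref{size} we state the answer (Theorem \ref{main}). The
required block size is of order $k$ for $\ep<\pi/4$ and of order $n$ for
$\ep>\pi/4$. In \S\ref{direct} we construct the measurement. Its main ingredient
is an inequality for one block which has no error term (see (\ref{one})). In
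\S\ref{converse} we prove the lower bounds. Both directions depend on the
positions of the zeros of the likelihood. The longer proofs are placed in the
Appendices.

The adaptive rule in \S\ref{direct} is the exponential weights form of
Blackwell's approachability \cite{Bla,FS}. The quantity which it controls is the
Hellinger transform, which also governs state exclusion \cite{MNW}. The lower
bound of order $k$ uses Laguerre's theorem on polar derivatives, in the form for
several variables \cite{Hor54}.

\section{Pure state model and adaptive semiclassical measurement}\label{model}
Let ${\cal H}={\bf C}^k$, $k\ge2$. Elements of the set $\pro$ of pure states are
represented by unit vectors, and $d(\chi,\psi):=\arccos|\langle\chi,\psi\rangle|$
is the Fubini-Study distance. The invariant probability measure is written
$d\psi$. The open ball $B(\chi,r)$ has measure $\sin^{2k-2}r$.

The symmetric tensor space of $m$ samples has dimension
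$D_m=\binom{m+k-1}{k-1}$. We identify its vector $p$ with the homogeneous
polynomial $p(\psi):=\langle p,\psi^{\otimes m}\rangle$. An operator on this
space is determined by its expectations in the vectors $\psi^{\otimes m}$. Hence
a rank one measurement on $m$ samples is a measure $M$ on nonzero polynomials of
degree $m$, possibly carrying further labels, such that
\begin{equation}
\int|p(\psi)|^2M(dp)=|\psi|^{2m}\quad\hbox{for all }\psi\in{\cal H}. \label{povm}
\end{equation}
The outcome has the law $|p(\psi)|^2M(dp)$, and $\int\|p\|^2M(dp)=D_m$. Every
measurement is a coarse graining of one of these, so we consider only these. The
optimal measurement $\Pi_m$ has the outcomes $\phi^m$ with the measure
$D_m\,d\phi$, where $\phi$ is a uniformly distributed linear form of norm one.

\begin{defi}
An adaptive $m$-semiclassical measurement on $n$ samples measures them in
successive blocks of at most $m$ samples. The size of each block and its
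measurement may depend on the earlier outcomes. The estimate $\hat\psi$ is a
function of the record $x=(p_1,\ldots,p_N)$.
\end{defi}
Only classical data pass from one block to the next. The record has the law
$|p_1\cdots p_N(\psi)|^2dx$, where $dx:=M_1(dp_1)M_2(dp_2|p_1)\cdots$ does not
depend on $\psi$. We put
\[
e_{n,m}(\ep):=\inf\,\sup_\psi\Pr_\psi\{d(\hat\psi,\psi)\ge\ep\},
\]
where the infimum is over these measurements. For a probability measure $\mu$ on
$\pro$, we use the geometric mean
\[
Q_\mu(p):=\exp\int\log|p(\psi)|^2\mu(d\psi),
\]
which is multiplicative in $p$.

\begin{lem}\label{jensen}
Let $p\ne0$ have degree $n$, let $\chi,v$ be orthonormal, and let $0<r<\pi/2$.

{\rm(a)} If $\omega_r$ is uniform on the circle
$\{\cos r\,\chi+e^{it}\sin r\,v\}$, then
\[
Q_{\omega_r}(p)\ge\max\{\cos^{2n}r\,|p(\chi)|^2,\ \sin^{2n}r\,|p(v)|^2\}.
\]
It equals the first entry if $p$ has no zero in $B(\chi,r)$.

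{\rm(b)} If $\nu_r$ is uniform on $B(\chi,r)$, then
\[
Q_{\nu_r}(p)\ge Q_{\nu_r}(\langle\chi,\cdot\rangle)^n|p(\chi)|^2
\ge\cos^{2n}r\,|p(\chi)|^2 .
\]
The first inequality is strict if and only if $p$ has a zero in $B(\chi,r)$.

{\rm(c)} If $|p|^2\le S$ outside $B(\chi,r)$, then
$|p(\psi)|^2\le S\,|\langle\chi,\psi\rangle|^{2n}\cos^{-2n}r$ inside it.
\end{lem}
\begin{pf}
Part (a) is Jensen's formula for $\zeta\mapsto p(\chi+\zeta v)$. Part (b)
follows by averaging over $v$ and the radius, since a zero in the ball persists
on nearby complex lines. Part (c) is the maximum principle for
$p/\langle\chi,\cdot\rangle^n$.
\end{pf}

\section{Sufficient block size}\label{size}
By \cite{H98}, we have $\frac1n\log e_{n,n}(\ep)\to\log\cos^2\ep$.

\begin{defi}
A sequence of block sizes $m_n$ is sufficient for $\ep$ if
$\frac1n\log e_{n,m_n}(\ep)\to\log\cos^2\ep$.
\end{defi}

\begin{thm}\label{main}
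Let $k\ge2$, $0<\ep<\pi/2$ and $s:=\sin^2\ep$.

{\rm(i)} Let $\ep<\pi/4$. There is a constant $C(\ep)$, independent of $k$, such
that every constant block size
\begin{equation}
m\ge C(\ep)\,k \label{upper}
\end{equation}
is sufficient. Moreover, one sequence of adaptive $m$-semiclassical measurements
has the exponent $-\log\cos^2\ep'$ at all radii $0<\ep'\le\ep$. Conversely, a
sufficient constant block size satisfies
\begin{equation}
m\ge\frac{(k-2)s}{1-2s}. \label{lower}
\end{equation}

{\rm(ii)} Let $\ep=\pi/4$. Every sequence $m_n\to\infty$ is sufficient, and no
constant block size is.

{\rm(iii)} Let $\ep>\pi/4$. There is a constant $c(\ep)>0$, independent of $k$,
such that $m_n\le c(\ep)n$ implies
\begin{equation}
\liminf_{n\to\infty}\frac1n\log e_{n,m_n}(\ep)\ge\log\cos^2\ep+c(\ep). \label{gap}
\end{equation}
\end{thm}
The sufficiency statements are proved in \S\ref{direct}, and the others in
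\S\ref{converse}. In contrast with (\ref{old}), part (i) gives equality of the
exponents at a finite $m$. Part (iii) shows that, for $\ep>\pi/4$, the true
exponents do not converge to the optimal one as $m\to\infty$, although the bound
(\ref{old}) does.

\section{Construction of the measurement}\label{direct}
Let $\ep<\pi/4$. For a fidelity $y\in[0,1]$ we define
\[
f_\ep(y):=-\log x+1-\frac yx,\qquad x:=\max\{y,\cos^2\ep\}.
\]
This is $-\log y$ for $y\ge\cos^2\ep$, continued along its tangent. It is convex
and decreasing, its derivative is $-1/x$, and
$0\le f_\ep(y)\le\min\{2,-\log y\}$. We put
\[
V_\ep(\mu):=\min_\chi\int f_\ep(|\langle\chi,\psi\rangle|^2)\,\mu(d\psi).
\]

\begin{thm}\label{block}
There is a constant $C(\ep)$ with the following property. If $m\ge C(\ep)k$,
then for every probability measure $\mu$ on $\pro$ there is a measurement $M$ on
$m$ samples such that
\begin{equation}
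\int Q_\mu(p)\,M(dp)\le e^{-mV_\ep(\mu)}. \label{one}
\end{equation}
\end{thm}
For a proof, see Appendix \ref{pfblock}. The measurement $\Pi_m$ satisfies
(\ref{one}) with an extra factor $D_m$. Such a factor is paid once per block, and
therefore has to be removed completely.

We now derive the sufficiency statements of Theorem \ref{main}. Write
$f_\chi(\psi):=f_\ep(|\langle\chi,\psi\rangle|^2)$ and
$\|g\|_{\alpha,\mu}:=(\int g^\alpha d\mu)^{1/\alpha}$. Fix $\delta>0$. For a
given pair $(M,\chi)$, the quantity
\begin{equation}
\|e^{mf_\chi}\|_{2\alpha,\mu}\int\bigl\||p|^2\bigr\|_{2\alpha,\mu}M(dp) \label{soft}
\end{equation}
is weakly continuous in $\mu$. It decreases to
$\exp(m\int f_\chi d\mu)\int Q_\mu dM$ as $\alpha\downarrow0$. Both facts follow
by dominated convergence. By Theorem \ref{block}, for each $\mu$ some pair makes
this limit at most $1$. The set of probability measures is compact. Hence there
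are one $\alpha\in(0,1)$ and a finite list of pairs such that, for each $\mu$,
some pair in the list makes (\ref{soft}) smaller than $e^\delta$.

We may discard fewer than $m$ samples and assume $n=mN$. Start from $W_0:=1$. In
step $t$, let $\mu_t$ be the probability measure proportional to
$W_{t-1}^\alpha d\psi$, and take the first pair $(M_t,\chi_t)$ in the list which
works for $\mu_t$. Perform $M_t$, obtain $p_t$, and put
\[
W_t:=W_{t-1}\,|p_t|^2\,e^{mf_{\chi_t}} .
\]
The estimate $\hat\psi$ is a top eigenvector of
$\sigma:=\frac1N\sum_t|\chi_t\rangle\langle\chi_t|$.

By the Schwarz inequality,
$\int\|W_t\|_{\alpha,d\psi}M_t(dp_t)\le e^\delta\|W_{t-1}\|_{\alpha,d\psi}$.
Therefore
\begin{equation}
\int\|W_N\|_{\alpha,d\psi}\,dx\le e^{\delta N}. \label{pot}
\end{equation}
Let $0<r<\ep'\le\ep$. If $\lambda_1\ge\lambda_2$ are the two largest eigenvalues
of $\sigma$ and $d:=d(\hat\psi,\psi)\ge\ep'-r$, then
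\[
\langle\psi,\sigma\psi\rangle\le\lambda_1\cos^2d+\lambda_2\sin^2d
\le\max\{\cos^2d,\tfrac12\}\le\cos^2(\ep'-r).
\]
By the convexity of $f_\ep$, we get
$|p_1\cdots p_N|^2\le\cos^{2n}(\ep'-r)\,W_N$ at all such points. If the true
state satisfies $d(\hat\psi,\psi)\ge\ep'$, this holds throughout $B(\psi,r)$.
Lemma \ref{jensen}(b) and Jensen's inequality then give
\[
|p_1\cdots p_N(\psi)|^2\le(\sin r)^{-(2k-2)/\alpha}
\left(\frac{\cos(\ep'-r)}{\cos r}\right)^{2n}\|W_N\|_{\alpha,d\psi}.
\]
We integrate over these records, use (\ref{pot}), and let $n\to\infty$ and then
$r\to0$. The exponent at every $\ep'\le\ep$ is at least
$-\log\cos^2\ep'-\delta$. Letting $\delta$ tend to zero slowly with $n$ proves
the sufficiency in (i). The sufficiency in (ii) follows, because
$e_{n,m}(\pi/4)\le e_{n,m}(\ep)$ for every $\ep<\pi/4$.

\section{Limits of semiclassical measurement}\label{converse}
In this section we put
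$\ell(\hat\psi,\psi):=-\log\cos^2\min\{d(\hat\psi,\psi),\ep\}$, and we fix
orthonormal vectors $\chi,v$ as in Lemma \ref{jensen}.

\begin{lem}\label{conv}
For a given adaptive measurement, choose a probability measure $\nu$, which may
depend on the record, and put
\[
Z:=\int Q_\nu(p_1\cdots p_N)\exp\Bigl(n\int\ell(\hat\psi,\psi)\,\nu(d\psi)\Bigr)dx .
\]
Then, for $0<r<\pi/2-\ep$,
\[
\sup_\psi\Pr_\psi\{d(\hat\psi,\psi)\ge\ep\}\ge
\sin^{2k-2}r\,\cos^{2n}r\,\cos^{2n}(\ep+r)\,Z .
\]
\end{lem}
\begin{pf}
Let $L:=|p_1\cdots p_N|^2$, and let $S$ be its maximum outside
$B(\hat\psi,\ep+r)$. By Lemma \ref{jensen}(c), we have
$S\ge\cos^{2n}(\ep+r)L\,e^{n\ell}$ at every point, and we take the geometric
mean of this under $\nu$. By Lemma \ref{jensen}(b) at the maximizing point, the
integral of $L$ outside $B(\hat\psi,\ep)$ is at least
$\sin^{2k-2}r\cos^{2n}r\,S$. Integration over the record gives the stated bound
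for the error probability averaged over $\psi$.
\end{pf}
Thus a bound $Z\ge e^{cn}$, uniform over a class of measurements, lowers the
exponent of that class by $c$.

\subsection{Radius below $\pi/4$}
\begin{lem}\label{lag}
Let $s=\sin^2\ep$. There is a Hermitian form $Y$ on the polynomials of degree
$j$ such that $Y(p)\le0$ whenever $p$ has no zero in $B(\chi,\ep)$, and
\[
\int Y(p)M(dp)=j\{(k-2)s-j(1-2s)\}
\]
for every measurement $M$ on $j$ samples.
\end{lem}
For a proof, see Appendix \ref{pflag}.

Suppose that $m$ violates (\ref{lower}). It then violates it also for some
$\ep'<\ep$. Take $\nu:=(1-\kappa)\nu_r+\kappa\nu_{\ep'}$ with small
$\kappa,r>0$, and put $v_0:=-\log Q_\nu(\langle\chi,\cdot\rangle)$. We claim
that $\int\ell\,d\nu\ge v_0$ for every $\hat\psi$. If
$d(\hat\psi,\chi)\le\ep-\ep'$, the equality case of Lemma \ref{jensen}(b) gives
$\int\ell\,d\nu=v_0-\log|\langle\hat\psi,\chi\rangle|^2$. Otherwise
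$\int\ell\,d\nu\ge-(1-\kappa)\log\cos^2(\ep-\ep'-r)$, while $v_0\to0$ as
$\kappa,r\to0$. This proves the claim.

For $p$ of degree $j\le m$, put $q(p):=e^{jv_0}Q_\nu(p)$. By Lemma
\ref{jensen}(b), $q(p)\ge|p(\chi)|^2$, with strict inequality if $p$ has a zero
in $B(\chi,\ep')$. The function $q$ is continuous for $p\neq0$, since $\log|p|$
depends continuously on $p$ in $L^1(d\psi)$ \cite[Theorem 4.1.9]{Hor}. Apply
Lemma \ref{lag} at the radius $\ep'$, and call the value of the integral $y>0$.
On the compact set
\[
K:=\{p\,|\,\|p\|=1,\ Y(p)\ge y/(2D_j)\},
\]
the difference $q(p)-|p(\chi)|^2$ has a positive minimum. Outcomes with
$p/\|p\|\notin K$ contribute at most $y/2$ to $\int Y\,dM$. Hence the other
outcomes contribute at least $y/(2\|Y\|)$ to $\int\|p\|^2dM$.

Consequently there is $c>0$ such that $\int q\,dM\ge1+c$ for all measurements on
at most $m$ samples. Integrating the blocks from the last to the first, we obtain
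$Z\ge(1+c)^{n/m}$. This proves (\ref{lower}). The radius $\pi/4$ is treated in
Appendix \ref{pfcrit}.

\subsection{Radius above $\pi/4$}
Let $m_n\le\kappa n$, where $\kappa<1/2$ is chosen below. Call a block early if
it starts when fewer than $\kappa n$ samples have been used. The early blocks
contain $n'\in[\kappa n,2\kappa n]$ samples. Put
\[
L'(x):=\prod_{\rm early}|p_t(v)|^2\prod_{\rm other}|p_t(\chi)|^2 .
\]
This is the likelihood when $v$ is fed into the early blocks and $\chi$ into the
others. Thus $\int L'dx=1$. By Lemma \ref{jensen}(a), for every radius $r$,
\begin{equation}
Q_{\omega_r}(p_1\cdots p_N)\ge L'(x)\cos^{2n}r\,\tan^{2n'}r . \label{virt}
\end{equation}
Let $a:=(\ep-\pi/4)/2$. If $d(\hat\psi,\chi)\le a$, we take
$\nu=\omega_{\ep-a}$. The equality case of Lemma \ref{jensen}(a) gives
$\int\ell\,d\nu\ge-\log\cos^2(\ep-a)$. By (\ref{virt}), the integrand of $Z$ is
at least
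\[
L'(x)\tan^{2\kappa n}(\ep-a),\qquad\hbox{where }\tan(\ep-a)>1 .
\]
If $d(\hat\psi,\chi)>a$, we take $\nu=\omega_r$ with $r=a/3$. Then
$\ell\ge-\log\cos^22r$ on the circle, and the integrand is at least
\[
L'(x)\left(\frac{\cos^2r}{\cos^22r}\tan^{4\kappa}r\right)^n .
\]
The bracket exceeds $1$ for a small $\kappa$ depending only on $\ep$. Hence
$Z\ge e^{cn}$ with $c>0$ depending only on $\ep$, which proves (\ref{gap}).

For blocks fixed in advance, this argument uses only that the outcomes are
products over the blocks. So (\ref{gap}) also holds for all measurements which
are separable between such blocks.

\section{Conclusion}
The quantum correlation needed for the optimal exponent changes abruptly at the
infidelity $1/2$, in every dimension. Below this value, blocks of $O(k)$ samples
and classical feedback suffice however large $n$ is. Above it, a fixed fraction
of all the samples has to be measured together. The bounds (\ref{upper}) and
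(\ref{lower}) have the same order in $k$ for each radius, but we have not
determined the best constant $C(\ep)$. The exact exponent for an insufficient
block size also remains open.

\par\bigskip\noindent{\LARGE\bf Appendices}
\appendix
\section{Proof of Theorem \protect\ref{block}}\label{pfblock}
We measure by a number $G+F$ how far $\mu$ is from a concentrated and circularly
symmetric measure. The typical outcomes will be designed to gain a fixed multiple
of $G+F$ in (\ref{one}). The rare outcomes will be arranged to have no zeros near
the center of $\mu$, so that they lose only a small multiple of $G+F$.

\subsection{Preliminary estimates}
Fix $\ep_1\in(\ep,\pi/4)$, put $\tau:=\tan\ep_1$, and fix numbers
\[
\tau<T<1<a<1/T<\rho_0<\rho_1<\rho_2<1/\tau .
\]
The letters $C,c,C_1,c_1$ denote positive constants which depend only on $\ep$
and these numbers. We shall fix, in this order, a large $R$, a small $\eta$ and a
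small $F_0$, all depending only on $\ep$. Finally $m/k$ is taken large. We write
$e^{o(m)}$ for a quantity whose logarithm, divided by $m$, tends to $0$ as
$m/k\to\infty$, uniformly in $k$ and $\mu$. Examples are $m$, $C^k$ and
$D:=D_m\le(e(m+k)/k)^k$.

Let $\chi$ attain $V_1:=V_{\ep_1}(\mu)$. Choose coordinates
$\psi=(\psi_0,\psi')\in{\bf C}\times{\bf C}^{k-1}$ with $\chi=(1,0)$, and put
\[
z:=\psi'/\psi_0,\qquad {\cal N}:=\{|z|\le\tau\},\qquad F:=1-\mu({\cal N}).
\]
A linear form $\phi_0\psi_0+\phi'\cdot\psi'$ is written $\phi=(\phi_0,\phi')$.
With $V:=V_\ep(\mu)$, put $Q(p):=e^{jV}Q_\mu(p)$ for $p$ of degree $j$. Our aim
is $\int Q\,dM\le1$.

The difference $f_{\ep_1}-f_\ep$ is nonnegative, and is at least some $\theta>0$
on $[0,\cos^2\ep_1]$. Hence
\begin{equation}
V_1\ge V+\theta F. \label{slack}
\end{equation}
Every unit form satisfies $Q_\mu(\phi)\le e^{-V_1}$. If $F\ge F_0$, then $\Pi_m$
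gives $\int Q\,dM\le De^{-m\theta F_0}\le1$. From now on we assume $F<F_0$.

For $|u|<1/\tau$, define
\begin{gather*}
\gamma(u):=\int_{\cal N}\{\log(1+u\cdot z)-u\cdot z\}\,d\mu,\\
A_j:=\max_{|v|=1}\Bigl|\int_{\cal N}(v\cdot z)^jd\mu\Bigr|,\qquad
G:=\sup_{j\ge2}\rho_0^jA_j\le1 .
\end{gather*}
The homogeneous part $\gamma_j$ of $\gamma$ has maximum modulus $A_j/j$ on the
unit sphere. Cauchy's estimates give
\begin{equation}
|\gamma(u)|+|\nabla\gamma(u)|\le C|u|G\quad(|u|\le1/4),\qquad
\max_{|u|=\rho_1}|\gamma(u)|\ge cG. \label{cauchy}
\end{equation}
We call a polynomial $p$ {\it zero-free} if $p(1,z)\ne0$ for $|z|<T$.

\begin{lem}\label{est}
If $F_0$ is small, the following hold.

{\rm(a)} $Q(1,u)\le\exp(2\re\gamma(u)-\theta F+2F|u|^2)$ for $|u|<1/\tau$.

{\rm(b)} $Q(\phi)\le|\phi_0|^2+\kappa|\phi'|^2$ for every linear form, where
$\kappa:=(1+\tau^2)/2<1$.

{\rm(c)} If $p$ is zero-free of degree $m$, then $|p|\le C^m|p(\chi)|$ on $\pro$,
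and
\[
Q(p)\le|p(\chi)|^2e^{\Lambda(G+F)}
\]
with $\Lambda=e^{o(m)}$ independent of $p$.
\end{lem}
\begin{pf}
Put $x:=\max\{|\psi_0|^2,\cos^2\ep_1\}\ge1/2$. Since $\chi$ is a minimizer,
\begin{equation}
\int\frac{\overline{\psi_0}\,\psi'}{x}\,d\mu=0 . \label{stat}
\end{equation}
The integrand equals $z$ on ${\cal N}$, and has norm at most $1$ elsewhere.

(a) Let $y:=|\psi_0+u\cdot\psi'|^2$. On ${\cal N}$ we have
$\log y=-f_{\ep_1}(|\psi_0|^2)+\log|1+u\cdot z|^2$. Outside ${\cal N}$ we have
\[
\log y\le\log x+\frac yx-1\le-f_{\ep_1}(|\psi_0|^2)
+2\re\frac{\overline{\psi_0}\,u\cdot\psi'}{x}+2|u|^2 .
\]
We integrate, and use (\ref{stat}) and (\ref{slack}).

(b) Put $b:=\int|\psi_0|^2x^{-1}d\mu\in[1-F,1]$. Then
$\int\log x\,d\mu=1-b-V_1$. Jensen's inequality for $|\phi(\psi)|^2/x$ and
(\ref{stat}) give
\[
Q(\phi)\le e^{1-b}\{b|\phi_0|^2+(\tau^2+2F)|\phi'|^2\}.
\]
Here $be^{1-b}\le1$ and $e^F(\tau^2+2F)\le\kappa$.

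(c) For $|v|=1$ we have $p(1,\zeta v)=p(\chi)\prod_i(1-\zeta/\zeta_i)$, with at
most $m$ factors and $|\zeta_i|\ge T$. This gives the first claim. It also shows
that the homogeneous parts $\lambda_j$ of $\log(p(1,z)/p(\chi))$ are bounded by
$mT^{-j}$ on the unit sphere. With $d_j:=\binom{j+k-2}{j}$ and $dv$ uniform on
that sphere, we have
$\lambda_j(z)=d_j\int\lambda_j(v)(\bar v\cdot z)^jdv$. Therefore
\[
\sum_{j\ge2}\Bigl|\int_{\cal N}\lambda_j\,d\mu\Bigr|
\le mG\sum_jd_j(T\rho_0)^{-j}\le mG\Bigl(1-\frac1{T\rho_0}\Bigr)^{-k}.
\]
By (\ref{stat}), $|\int_{\cal N}\lambda_1d\mu|\le mF/T$. The complement of
${\cal N}$ contributes at most $CmF$ to $\int\log|p/p(\chi)|^2d\mu$. Finally,
$V+\int_{\cal N}\log|\psi_0|^2d\mu\le2F$. Adding these bounds proves (c).
\end{pf}

\subsection{A resolution of the identity}
Let $\delta:=\rho_2^2R/m$. For a unit form $\phi$, put
\[
\sigma_\phi(\psi):=(1-\delta)|\phi(\psi)|^2+\delta|\psi|^2\ge|\phi(\psi)|^2 .
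\]
By unitary invariance, there is $K\le D$ such that, for any $\beta\in(0,1)$,
\begin{equation}
|\psi|^{2m}=(1-\beta)K\int\sigma_\phi(\psi)^md\phi+\beta D\int|\phi(\psi)|^{2m}d\phi .
\label{res}
\end{equation}
The number $\beta$ is fixed in \S\ref{rest}. By (\ref{povm}), any decomposition
of the right-hand side into squared moduli of polynomials is a measurement.

Suppose that $\sigma_\phi(\psi)=\E|\xi(\psi)|^2$ for a random linear form $\xi$.
Independent copies then give $\sigma_\phi^m=\E|\xi_1\cdots\xi_m|^2$, and
\begin{equation}
\E Q(\xi_1\cdots\xi_m)=(\E Q(\xi))^m. \label{prod}
\end{equation}
We choose the decomposition according to the size of $u:=\phi'/\phi_0$. All
choices below can be made measurably in $\phi$.

\subsection{The central outcomes}
These come from the first term of (\ref{res}) with $|u|\le\eta$. Put
$\sigma_0:=\sigma_\phi(\chi)=|\phi_0|^2(1+\delta|u|^2)$. Comparing coefficients,
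we have $\sigma_\phi(\psi)=\sigma_0\E|\psi_0+U\cdot\psi'|^2$ for every random
vector $U$ with the mean and covariance
\[
u_0:=\frac{1-\delta}{1+\delta|u|^2}\,u,\qquad
\Delta:=\frac\delta{\sigma_0}\Bigl(I+\frac{1-\delta}{\sigma_0}\phi'\phi'^*\Bigr).
\]
Here $\delta I\le\Delta\le\delta(1+\eta^2)^2I$. For an orthonormal basis
$e_1,\ldots,e_{k-1}$, put $v_i:=(m/R)^{1/2}\Delta^{1/2}e_i$. Then
$\rho_2\le|v_i|\le\rho_2(1+\eta^2)$.

For each $i$, with probability $R/m$, let $U=u_0+e^{it}v_i$, where the phase $t$
has a density $w_i$ with $\int e^{it}w_i=0$. Otherwise let $U=u_0$. This gives
the required mean and covariance, and the higher Fourier coefficients of $w_i$
remain free. Integrals over $t$ are taken with respect to $dt/2\pi$.

\begin{lem}\label{ring}
Let $h(\zeta):=\gamma(u_0+\zeta v_i)-\gamma(u_0)=\sum_{j\ge1}h_j\zeta^j$. If
$\eta$ is small, $w_i$ can be chosen so that
\[
\int w_i\exp(2\re h(e^{it}))\le1+C|h_1|^2-c\max_{j\ge2}|h_j| .
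\]
\end{lem}
\begin{pf}
Write $2\re h(e^{it})=g_1+g$ with $g_1:=2\re h_1e^{it}$. Then
\[
g=\int_{\cal N}\{\log|1+e^{it}x|^2-2\re e^{it}x\}\,d\mu,\qquad
x:=\frac{v_i\cdot z}{1+u_0\cdot z}.
\]
For small $\eta$ we have $|x|\le x_0:=(1+\tau\rho_2)/2<1$. Hence
$-C\le g\le x_0^2$ and $|g_1|\le C$. In particular, $(1-g)e^g\le1-cg^2$.

Let $j\ge2$ attain the maximum. Put $y:=\re(h_je^{ijt})/|h_j|$, or $y:=0$ if
$h_j=0$. Take
\[
w_i:=1-g-by,\qquad 0<b\le1-x_0^2 .
\]
This is a density with no first harmonic. Since $\int g_1=0$,
\[
\int(1-g)e^{g+g_1}\le1+C|h_1|^2-c\int g^2 .
\]
Since $\int y(1+g+g_1)=|h_j|$,
\[
\int ye^{g+g_1}\ge|h_j|-C|h_1|^2-C\int g^2 .
\]
A sufficiently small constant $b$ gives the assertion.
\end{pf}

We now choose the basis. By (\ref{cauchy}), there is $u_*$ with $|u_*|=\rho_1$
and $|\gamma(u_*)|\ge cG$. Take $e_1$ parallel to $\Delta^{-1/2}(u_*-u_0)$. Then
$u_*=u_0+\zeta v_1$ with $|\zeta|\le(1+\rho_1/\rho_2)/2<1$, if $\eta$ is small.
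Expanding $h$ for $i=1$ and using (\ref{cauchy}), we get
$cG\le C\eta G+C\max_{j\ge2}|h_j|$. So, for small $\eta$, this maximum is at
least a constant times $G$.

The sum of $|h_1|^2$ over all $i$ is
$\sum_i|\nabla\gamma(u_0)\cdot v_i|^2\le C\eta^2G$. Lemmas \ref{est}(a) and
\ref{ring} therefore yield
\begin{align}
\E Q(1,U)&\le e^{2\re\gamma(u_0)-\theta F}
\Bigl\{1+4\eta^2F+\frac{CRk}mF+\frac Rm(C\eta^2-c)G\Bigr\}\nonumber\\
&\le\exp\Bigl(2\re\gamma(u_0)-\frac{\theta F}2-\frac{c_1RG}m\Bigr) \label{gain}
\end{align}
for small $\eta$ and large $m/k$.

Let $W$ be the measure $(1-\beta)K\sigma_0^md\phi$ on $\{|u|\le\eta\}$. Its mass
$P$ is the probability of a central outcome in the state $\chi$. Put
$X:=2m\re\gamma(u_0)$.

\begin{lem}\label{fluct}
If $\eta$ is small and $\rho_2^2R\eta^2\le1$, then $\int e^XdW\le P+C_1G$, where
$C_1$ does not depend on $R$ or $\eta$.
\end{lem}
\begin{pf}
The measure $W$ is invariant under unitary maps of $u$, so $\int X\,dW=0$. Let
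$W_0$ be $D|\phi_0|^{2m}d\phi$, restricted to $|u|\le\eta$. Then $W\le eW_0$,
because $(1+\delta\eta^2)^m\le e$. Put $r:=2/(1+\tau^2)>1$, and fix an integer
$l\ge r/(r-1)$. From $e^X\le1+X+X^2e^{X_+}$ and H\"older's inequality,
\begin{equation}
\int e^XdW\le P+e\,\|X\|_{2l}^2\,\|e^{X_+}\|_r, \label{holder}
\end{equation}
where the norms refer to $W_0$.

Before the restriction, the squared modulus of one coordinate $u_1$ of $u$ has
the density $(m+1)(1+y)^{-m-2}$ on $y>0$. We have $r\tau^2<1$, and
$\log(1+y)\ge y/(1+\eta^2)$ for $y\le\eta^2$. Hence
\begin{equation}
\int\exp(r\tau^2m|u_1|^2)\,dW_0\le C. \label{expm}
\end{equation}
Since $X_+\le m\int_{\cal N}|u\cdot z|^2d\mu$, Jensen's inequality and unitary
invariance give $\|e^{X_+}\|_r\le C$. Summing over the coordinates, we also get
$\|m|u|^2\|_{2l}\le C(k-1)$ from (\ref{expm}).

Let $\|\cdot\|$ denote the norm of a homogeneous polynomial on ${\bf C}^{k-1}$
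as a symmetric tensor. It is submultiplicative, and
$\int|g(v)|^2dv=\|g\|^2/d_j$ in degree $j$. We have
\[
\|\gamma_j\|^2=\frac1{j^2}\int_{\cal N}\int_{\cal N}(z\cdot\overline{z'})^j\,d\mu\,d\mu
\le\tau^jA_j\le G .
\]
For $j\ge2$ we have $d_{jl}\ge d_{2l}\ge(k-1)^{2l}/(2l)!$. Thus
\[
\int|\gamma_j(v)|^{2l}dv=\frac{\|\gamma_j^l\|^2}{d_{jl}}\le\frac{CG^l}{(k-1)^{2l}} .
\]
We sum over $j\ge2$ at fixed $|u|\le\eta$, and then integrate over $|u|$. This
gives
\[
\|X\|_{2l}\le\frac{C\sqrt G}{k-1}\,\|m|u|^2\|_{2l}\le C\sqrt G .
\]
Substitution in (\ref{holder}) proves the lemma.
\end{pf}

Fix $R:=(2C_1+1)/c_1$, and then fix $\eta$. We shall see below that $P\ge1/2$.
By (\ref{prod}), (\ref{gain}) and Lemma \ref{fluct}, and since $G+F\le2$,
\begin{equation}
\int_{\rm central}Q\,dM\le e^{-m\theta F/2-c_1RG}(P+C_1G)
\le Pe^{-(G+F)}\le P-\frac{G+F}6 . \label{central}
\end{equation}

\subsection{The remaining outcomes}\label{rest}
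We decompose the rest of (\ref{res}) into zero-free outcomes in such a way that
\begin{equation}
1-P=\int_{\rm rest}|p(\chi)|^2dM\le e^{-c'm},\qquad
\int_{\rm rest}Q\,dM\le e^{-c'm}, \label{rare}
\end{equation}
where $c'>0$ depends only on $\ep$.

First consider the first term of (\ref{res}) with $\eta<|u|\le a$. Take
$\xi:=\sqrt{1-\delta}\,\phi\pm\sqrt{k\delta}\,e$, with a uniform sign and a
uniformly chosen coordinate form $e$. We have $aT<1$, and $k\delta\to0$ as
$m/k\to\infty$. Hence $\xi$ is zero-free. By Lemma \ref{est}(b), both
$\E|\xi(\chi)|^2$ and $\E Q(\xi)$ are at most
\[
\E(|\xi_0|^2+\kappa|\xi'|^2)\le1-(1-\kappa)\eta^2/2+k\delta .
\]
Since $K\le D=e^{o(m)}$, these outcomes give exponentially small contributions
to (\ref{rare}).

Next consider both terms of (\ref{res}) with $|u|>a$. The forms $\phi$ may now
have zeros in the ball. We remove them by superposing these terms on larger
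zero-free outcomes. Up to a phase, write $\phi=(\phi_0,|\phi'|v)$ with
$\phi_0\ge0$ and $|v|=1$. Define the reflected form
$\phi^\sharp:=(|\phi'|,\phi_0v)$. For $|z|\le T$, with $y:=1/|u|<1/a$,
\[
\frac{|\phi(1,z)|}{|\phi^\sharp(1,z)|}
=\Bigl|\frac{y+v\cdot z}{1+y\,v\cdot z}\Bigr|\le\frac{1/a+T}{1+T/a}<1,
\qquad|\phi^\sharp(1,z)|\ge\frac{1-T}{\sqrt2}.
\]
This step requires $T<1$. It follows that there is a constant $r>0$, depending
only on $a$ and $T$, with the following property for large $m$. Every unit form
$h$ within distance $r$ of $\phi^\sharp$ satisfies $|h'|\le|h_0|$ and
\[
|\phi(1,z)|^2\le\sigma_\phi(1,z)\le(1-r)|h(1,z)|^2\qquad(|z|\le T).
\]

Distribute the term belonging to $\phi$ uniformly over these $h$. The part
$|u|>a$ of (\ref{res}) then takes the form $\int B_h(\psi)\,dh$. Here $B_h=0$
unless $|h'|\le|h_0|$, and
\[
B_h(1,z)\le D(\sin r)^{-2k}(1-r)^m|h(1,z)|^{2m}\qquad(|z|\le T).
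\]
Each $B_h$ comes from a positive operator, so $B_h=\sum_{i=1}^D|b_i|^2$ with
polynomials $b_i$ of degree $m$.

The part of (\ref{res}) not yet used is $\beta D\int|h|^{2m}dh$ over
$|h'|\le a|h_0|$. Put $\beta:=(1-r)^{m/2}$. With a uniform sign and a uniform
index $i$, we have
\[
\beta D|h|^{2m}+B_h=\beta D\,\E|p|^2,\qquad p:=h^m\pm\beta^{-1/2}b_i .
\]
For $|z|\le T$ we have $|p-h^m|^2\le e^{o(m)}\beta|h|^{2m}\le|h|^{2m}/4$. So $p$
is zero-free, and $|p(\chi)|\le3/2$. Outside ${\cal N}$ we have $|p|\le C^m$ by
Lemma \ref{est}(c). On ${\cal N}$ we use $|p|\le\frac32|h|^m$ and
\[
-\int_{\cal N}\log|h|^2d\mu\ge\int_{\cal N}f_\ep(|h|^2)\,d\mu\ge V-2F .
\]
Hence $Q(p)\le\frac94e^{CmF}$. These outcomes contribute at most
$\frac94\beta De^{CmF_0}$ to either integral in (\ref{rare}). This is
exponentially small if $F_0$ is small. All of (\ref{res}) has now been
decomposed, and (\ref{rare}) holds.

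\subsection{End of the proof}
If $\Lambda(G+F)\le1$, Lemma \ref{est}(c) and the first bound in (\ref{rare})
give
\[
\int_{\rm rest}Q\,dM\le1-P+2\Lambda e^{-c'm}(G+F).
\]
If $\Lambda(G+F)>1$, the same inequality follows from the second bound in
(\ref{rare}). For large $m/k$ we have $2\Lambda e^{-c'm}\le1/6$. Adding
(\ref{central}), we obtain $\int Q\,dM\le1$, which is (\ref{one}).

\section{Proof of Lemma \protect\ref{lag}}\label{pflag}
Take coordinates with $\chi=(1,0)$, fix a unit vector $\psi_*$ at distance $\ep$
from $\chi$, and put
\[
Y(p):=s\sum_{i=1}^{k-1}|\partial_ip(\psi_*)|^2-(1-s)|\partial_0p(\psi_*)|^2 .
\]
Differentiation of (\ref{povm}) gives
$\int|\partial_ip(\psi)|^2M(dp)=j+j(j-1)|\psi_i|^2$ for a unit vector $\psi$.
This yields the stated value of $\int Y\,dM$.

Suppose that $p$ has no zero in the cone
$\Omega:=\{s|\psi_0|^2>(1-s)|\psi'|^2\}$. For $\psi,w\in\Omega$, the set of
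$\zeta\in{\bf C}$ with $w+\zeta\psi\notin\Omega$ is a closed disc which does not
contain $0$. It contains all roots of
\[
p(w+\zeta\psi)=p(\psi)\zeta^j+\Bigl(\sum_iw_i\partial_ip(\psi)\Bigr)\zeta^{j-1}+\cdots ,
\]
and therefore their mean. Thus $\sum_iw_i\partial_ip(\psi)\ne0$ for every
$w\in\Omega$. This implies
$s\sum_{i\ge1}|\partial_ip(\psi)|^2\le(1-s)|\partial_0p(\psi)|^2$. Letting
$\psi\to\psi_*$, we get $Y(p)\le0$.

\section{Proof of the converse in Theorem \protect\ref{main}(ii)}\label{pfcrit}
Let $\ep=\pi/4$ and fix $m$. Put $r:=\pi/16$ and $t:=\tan^{2m}r$. For a small
$\kappa>0$, put $\lambda:=t^2\kappa$. In Lemma \ref{conv} we take
\[
\nu:=(1-\kappa-\lambda)\omega_r+\kappa\,\omega_{\pi/4}+\lambda\,\omega_{\pi/2-r}.
\]
Let $p$ have degree $j\le m$, and put $A:=|p(\chi)|^2$ and $B:=|p(v)|^2$. Lemma
\ref{jensen}(a) gives $Q_\nu(p)\ge(2^{-\kappa}\cos^{2-2\kappa}r)^jH$, where
\[
H:=\max\{A,tB\}^{1-\kappa-\lambda}\max\{A,B\}^\kappa\max\{tA,B\}^\lambda .
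\]
We claim that $H\ge A+t\kappa(B-A)$. We use $y^b\ge1+b(1-1/y)$ for $y,b>0$. If
$B\le A$, it gives $H\ge A-\lambda(A-B)/t$, which is the claim. If $B>A$, put
$A':=\max\{A,tB\}$. Then
\[
H\ge A'(B/A')^\kappa\ge A'+t\kappa(B-A')\ge A+t\kappa(B-A).
\]
Hence $\int H\,dM\ge1$ for every measurement on at most $m$ samples.

Next let $d:=d(\hat\psi,\chi)\le\pi/4-r$. The means of $\ell$ on the three
circles are at least $-\log\cos^2r+d^2$, $\log2-2d$ and $\log2$, respectively.
Since $d^2/2-2\kappa d\ge-2\kappa^2$, we get
\[
\int\ell\,d\nu\ge-(1-\kappa-\lambda)\log\cos^2r+(\kappa+\lambda)\log2-2\kappa^2 .
\]
For small $\kappa$ this also holds when $d>\pi/4-r$, because then
$\ell\ge-\log\cos^22r$ on the first circle. Combining the two estimates, we
obtain
\[
\frac1n\log Z\ge t^2\kappa\log(2\cos^2r)-2\kappa^2 .
\]
The right-hand side is positive for small $\kappa$. Thus $m$ is not sufficient.

\end{document}
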